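# Characterizing Per-Sample Membership Vulnerability without Retraining in Gamma-Weighted Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage and influence scores are used to predict which training records are exposed to membership inference. We prove that a score of this kind characterizes the optimal attack, with no distributional assumption on the data. We consider exact minimization of smooth convex losses with independent Gamma record weights of shape $k\ge3$, under a spanning condition on the gradients. The attacker sees the final parameters and knows all the other records. For each record, the squared Hellinger distance between the member and non-member laws is within universal constant factors of the mean of a score computed from one run. When per-record Hessians have rank at most $k-1$, the score is equivalent to a combination of gradient leverage and squared Hessian leverage. A small score in one run also bounds every attack on that run. For non-convex models trained to a global minimum, the lower bound still holds and the upper bound can fail.

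## 1 Introduction

A membership inference attack decides whether a given record was used to train a model [1]. Its success varies greatly between records. The usual way to measure this variation is to train many shadow models with and without each record [2].

Dorseuil, Atif and Cappé [3] asked whether this retraining can be avoided. For least squares on Gaussian data, they expressed the law of a record's loss through its leverage and its structural error. For other models they proposed influence scores and supported them by experiments. They left open which memorization signals escape such local quadratic approximations. An accurate leave-one-out approximation does not settle this, since an attacker may use any feature of the law of the trained parameters. We therefore ask: *do the gradients and Hessians at the trained model determine how much the best attack can learn about a record?*

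The question needs a source of randomness. Shadow-model protocols give each record a random weight in $\{0,1\}$. If distinct subsets have distinct minimizers, the exact parameters then identify the subset, and the optimal attack is perfect on every record. We use continuous weights, as in the weighted likelihood bootstrap [4, 5]. Each record receives a Gamma weight of mean $1$ and variance $1/k$, with $k\ge3$.

In this model the answer is yes for smooth convex losses, provided the gradients of the other records span the parameter space. An optional Gaussian tilt of the objective makes that condition automatic. We define a score $s_i\in[0,1)$ that measures how hard it is for the other records to imitate record $i$, and prove

$$c\,\mathbb E[s_i]\;\le\;\mathcal V_i\;\le\;11\,\mathbb E[s_i].$$

Here $\mathcal V_i$ is the squared Hellinger distance between the member and non-member laws of the parameters, and $c>0$ is universal. No dimension, sample size, Lipschitz constant or condition number enters.

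The proof rests on one observation. Given the trained parameters, the hidden weights have a log-concave law, and the likelihood is log-concave in the target's weight. We bound the strength of this concavity from both sides by the score.

After reviewing earlier work, we treat convex losses in Section 3. There we also derive a closed form, a guarantee for a single run, and a formula with sharp constants for large $k$. Section 4 treats global minimizers of non-convex objectives. Section 5 compares the score with influence functions.

## 2 Related Work

**Per-Sample Membership Inference.** Besides [3], retraining-free predictors of vulnerability have been studied empirically [6]. Mahalanobis distances govern the asymptotic leakage of empirical means and of gradient steps [7, 8]. Suri, Zhang and Evans [9] derive an inverse-Hessian attack under assumptions on the stationary dynamics of SGD. Our gradient term is a Mahalanobis distance of the kind used in [7, 8]. The new point is a two-sided, finite-sample bound for the minimizer of a general convex objective.

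**Influence Functions.** The accuracy of influence and Newton-step approximations [10, 11] is understood under random designs [12, 13] or local regularity conditions [14]. These results concern the displacement of the parameters, whereas we compare their laws. We assume no quantitative continuity of the Hessian.

**Per-Instance Privacy.** Wang [15] relates per-instance privacy to leverage in linear regression. Hannun, Guo and van der Maaten [16] measure leakage by Fisher information under output noise. The closest work is that of Redberg and Wang [17], who compute the per-instance privacy loss of objective perturbation [18] from a gradient and a leverage term. There the output determines the noise. Here it determines only an affine subspace of possible weights, and the difficulty is to integrate over that subspace.

**Densities of Estimators.** Our density formula is a change of variables of the type used by Skovgaard [19]. We combine it with inequalities of Prékopa and Leindler [20] and Borell [21]. Quantifying the concavity of a marginal is an idea of Brascamp and Lieb [22].

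## 3 Analysis of Membership Vulnerability in the Convex Case

### 3.1 Setting and Notation

Fix $n$ records with losses $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$, a regularizer $R$ and a $d\times d$ matrix $A$. The learner releases

$$\hat\theta=\arg\min_\theta\ \sum_{j=1}^nW_j\ell_j(\theta)+R(\theta)+\theta^\top A\xi ,\tag{1}$$

with ties broken lexicographically. The weights are independent with density $\nu(w)\propto w^{k-1}e^{-kw}$, where $k\ge3$. The vector $\xi\sim\mathcal N(0,I_d)$ is independent of them. The choices $R=0$ and $A=0$ are allowed.

Fix a target $i$. Let $P_w$ be the law of $\hat\theta$ when $W_i$ is set to $w\ge0$, and let $\mathbb E_w$ denote expectation over that run. The two hypotheses are

$$P_{\rm OUT}=P_0,\qquad P_{\rm IN}=\int P_w\,\nu(w)\,dw .$$

We write $\mathbb E$ for expectation over the IN run. Two assumptions hold throughout.

- **(A1)** The functions $\ell_j$ and $R$ are $C^2$. The objective tends to $+\infty$ at infinity for all $\xi$, all $W_i\ge0$ and all $W_j>0$, $j\ne i$.
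- **(A2)** For each $w\ge0$, $P_w$-almost surely, the vectors $\nabla\ell_j(\hat\theta)$, $j\neq i$, and the columns of $A$ span $\mathbb R^d$.

Assumption (A2) is automatic if $A$ is invertible. For binary logistic regression with $A=0$, it says that the other feature vectors span $\mathbb R^d$. We call the problem *convex* if $R$ and all the $\ell_j$ are convex.

The vulnerability of the target is

$$\mathcal V_i=D^2(P_{\rm OUT},P_{\rm IN}),\qquad D^2(P,P')=1-\int\sqrt{dP\,dP'} .$$

It is within universal factors of the mutual information between $\hat\theta$ and a fair membership bit [23]. The largest advantage (true positive rate minus false positive rate) of any attack lies between $\mathcal V_i$ and $\sqrt{2\mathcal V_i}$.

To define the score, put

$$g_j=W_j\nabla\ell_j(\hat\theta),\qquad H_j=W_j\nabla^2\ell_j(\hat\theta),\qquad H=\nabla^2R(\hat\theta)+\sum_jH_j .$$

Suppose we delete record $i$, multiply each other weight by $1+a_j$, and add $z$ to $\xi$. The point $\hat\theta$ remains stationary exactly when

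$$\sum_{j\ne i}a_jg_j+Az=g_i .\tag{2}$$

We charge this imitation for its size and for the change it causes in the Hessian:

$$Q=(k-1)\|a\|^2+\|z\|^2+\|B\|_F^2,\qquad B=H^{-1/2}\Big(H_i-\sum_{j\ne i}a_jH_j\Big)H^{-1/2}.$$

The score is

$$\kappa_i=\min\{Q:(a,z)\text{ satisfies (2)}\},\qquad s_i=\frac{\kappa_i}{1+\kappa_i}.$$

Computing it is a constrained least-squares problem at the trained model.

### 3.2 Finite-Sample Law of the Trained Model

Let $\omega=((W_j)_{j\neq i},\xi)$ have density $\gamma$. Let $G(\theta)$ be the matrix whose columns are the $\nabla\ell_j(\theta)$, $j\ne i$, and the columns of $A$. For fixed $\theta$, define the parallel affine slices

$$S_w=\{\omega:\ G(\theta)\omega+w\nabla\ell_i(\theta)+\nabla R(\theta)=0\}.$$

Write $H(\omega,w)$ for the Hessian of the objective at $\theta$.

**Lemma 3.1 (Log-Concave Likelihood).** *Assume (A1) and (A2). Convexity is not needed. For $G(\theta)$ of rank $d$, set*

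$$J(\omega,w)=\gamma(\omega)\,\det H(\omega,w)\,\mathbf 1\{\hat\theta(\omega,w)=\theta\}.$$

*Then $P_w$ has density $p_w(\theta)=\int_{S_w}J(\cdot,w)$, for a normalization of Lebesgue measure on $S_w$ that does not depend on $w$. The conditional density of $\omega$ given $\hat\theta=\theta$ is proportional to $J(\cdot,w)$. Both $J$ and $w\mapsto p_w(\theta)$ are log-concave.*

In particular $H\succ0$ almost surely, so the score is well defined.

### 3.3 Per-Point Vulnerability under the Optimal Attack

**Theorem 3.2 (Characterization of Vulnerability).** *There is a universal $c>0$ such that, for every convex problem satisfying (A1) and (A2) and every $k\ge3$,*

$$c\,\mathbb E[s_i]\le\mathcal V_i\le11\,\mathbb E[s_i].$$

*For every fixed target weight $w>0$,*

$$\tfrac1{24}\,\mathbb E_w[s_i]\le D^2(P_0,P_w)\le11\,\mathbb E_w[s_i].$$

One run therefore estimates the vulnerability of every member with bounded multiplicative bias. Derivatives of order three and higher play no role, even when deleting the record moves the model far.

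The upper bound extends to weaker attackers. The other records may be a hidden random sample, or a hidden random half of a pool, drawn independently of the target's membership. Joint convexity of $D^2$ then gives the same bound with $\mathbb E[s_i]$ averaged over that draw. Data processing covers black-box attacks.

The score has a closed-form equivalent for the usual last-layer models. Define the gradient leverage and the Hessian leverage by

$$\tau_i=g_i^\top\Big(\sum_{j}g_jg_j^\top+(k-1)AA^\top\Big)^{-1}g_i,\qquad h_i=\|H^{-1/2}H_iH^{-1/2}\|_F ,$$

and put $t_i=(k-1)\tau_i/(1-\tau_i)$.

**Corollary 3.3 (Leverage Form and Total Leakage).** *Consider a convex problem satisfying (A1) and (A2) in which each $\nabla^2\ell_j$ has rank at most $k-1$. Then*

$$\tfrac13(t_i+h_i^2)\le\kappa_i\le3(t_i+h_i^2).$$

*If moreover $A=0$ and the assumptions hold for every target, then*

$$c\,d\le\sum_{i=1}^n\mathcal V_i\le33\,k\,d .$$

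The rank is at most one for least squares and binary logistic regression. In these cases $h_i$ is the classical leverage of the weighted fit, and all the $t_i$ and $h_i$ together cost $O(nd^2+d^3)$ operations.

By the upper bound on the sum, the average optimal advantage is at most $\sqrt{66kd/n}$, without clipping or additive noise. The lower bound is a conservation law in the spirit of the privacy onion effect [24]. Removing vulnerable records cannot bring the total below $cd$ while the assumptions continue to hold.

### 3.4 The Guarantee from a Single Run

The score need not concentrate around its mean. Its realized value nevertheless controls attacks on the run that produced it.

**Theorem 3.4 (Single-Run Guarantee).** *Consider a convex problem satisfying (A1) and (A2). Let $m\ge2$ be an integer and let $0<\kappa_0\le(6m)^{-2}$. Every attack $T:\mathbb R^d\to[0,1]$ with false positive rate $\alpha=\mathbb E_0T(\hat\theta)$ satisfies*

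$$\mathbb E\big[T(\hat\theta)\,\mathbf 1\{\kappa_i\le\kappa_0\}\big]\le e^{12m^2\sqrt{\kappa_0}}\,\alpha+2e^{-m}.$$

### 3.5 The Optimal Trade-off Curve

The functional $v\mapsto\int p_0^{1-v}p_1^v$ on $(0,1)$ determines the optimal trade-off between the two errors of an attack [25]. For large $k$ and small Hessian leverage, gradient leverage gives this functional with the exact constant.

**Theorem 3.5 (Sharp Form).** *Consider a convex problem satisfying (A1) and (A2) in which each $\nabla^2\ell_j$ has rank at most $r$. For $v\in(0,1)$,*

$$\Big|\int p_0^{1-v}p_1^v-\mathbb E_v\exp\Big(-\frac{1-v}{2v}\,t_i\Big)\Big|\le C_v\Big(\frac1{\sqrt k}+\frac rk+\mathbb E_v\min(1,h_i^2)\Big),$$

*where $C_v$ depends only on $v$.*

**Corollary 3.6 (Gaussian Trade-off).** *Take a sequence of such problems with $k\to\infty$ and $r/k\to0$, and let $\mu\in[0,\infty)$. Suppose that, for each target weight $v\in(0,1)$, $h_i\to0$ and $t_i\to v^2\mu^2$ in probability. Then the optimal false negative rate for testing $P_0$ against $P_1$ at false positive rate $\alpha\in(0,1)$ tends to*

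$$\Phi\big(\Phi^{-1}(1-\alpha)-\mu\big),$$

*where $\Phi$ is the standard normal distribution function.*

Appendix A contains the proofs for this section.

## 4 Generalization to Non-Convex Models

The objective (1) is affine in the weights. The set of weights for which a given $\theta$ is the global minimizer is therefore convex, whatever the losses. Half of Theorem 3.2 survives for this reason.

**Theorem 4.1 (Lower Bound for Global Minimizers).** *Under (A1) and (A2) alone, both lower bounds of Theorem 3.2 hold. Moreover, let $\tau_i^{\rm last}$ be computed like $\tau_i$, but from any fixed subset of the parameters and the matching block of $AA^\top$. Then*

$$\mathcal V_i\ge\tfrac c3\,\mathbb E\min\big(1,k\tau_i^{\rm last}\big).$$

The assumptions hold for any network with $C^2$ activations, a nonnegative $C^2$ loss, weight decay on all parameters and invertible $A$. At a global minimum, last-layer gradient leverage is thus a lower bound on the vulnerability of the whole network. This remains true although the features were trained on the target.

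The upper bound can fail. Take $n=d=1$, $R(\theta)=(\theta^2-1)^2-\theta/10$ and $A=\varepsilon$. Let $\ell_1\ge0$ be smooth, equal to $0$ on $(-\infty,-1/2]$ and to $1/\varepsilon$ on $[-1/4,\infty)$. As $\varepsilon\to0$, the IN run selects the left well and the OUT run the right well, with probability tending to one. Thus $\mathcal V_1\to1$ while $\mathbb E[s_1]\to0$.

The next result isolates this mechanism.

**Proposition 4.2 (Switching between Minima).** *Assume (A1) and (A2), and fix $w>0$. Let $u$ be a measurable function of $\hat\theta$ with $G(\hat\theta)u=g_i$. Write $u=((W_ja_j)_{j\ne i},z)$ and let $Q$ be its cost. Let $\mathcal S$ be the event that $Q<1$ and that $\hat\theta(\omega+u,0)$ or $\hat\theta(\omega-u,2w)$ differs from $\hat\theta$. Then*

$$D^2(P_0,P_w)\le\tfrac32\,\mathbb E_w\big[\min(1,Q)+\mathbf 1_{\mathcal S}\big].$$

On $\mathcal S$, the trained model is still a strict local minimum after the imitation, but another minimum is selected. Both results are proved in Appendix B.

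## 5 Discussion

The influence score of [3], applied to the weighted objective, is $g_i^\top H^{-1}g_i$. For $A=0$, gradient leverage replaces $H$ by $\sum_jg_jg_j^\top$. When these matrices are proportional up to constant factors, so are the two scores. Corollary 3.3 then justifies the influence score, up to the term $h_i^2$.

Without that proportionality, influence can misorder records by an arbitrary factor. Take least squares with $R=0$, $A=0$ and two groups of records, with features $(1,0)$ and $(0,1)$. Multiplying the responses of one group by $L\neq0$ rescales one coordinate of $\hat\theta$. This changes neither $\mathcal V_i$ nor $\kappa_i$, but it multiplies the influence scores of that group by $L^2$.

## 6 Conclusion

For Gamma-weighted smooth convex learning under a spanning condition, a local score characterizes each record's Hellinger vulnerability in mean, up to universal constants. For global minimizers of non-convex objectives it remains a lower bound.

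The results have limits. They do not cover unweighted training, shapes $k<3$ (including the classical Bayesian bootstrap), or optimizers that stop at local minima. The lower bounds concern an attacker who knows the other records and sees the exact parameters. The constants are not optimized, and we report no experiments.

## Appendix A. Omitted Proofs from Section 3

We use two classical inequalities.

**Prékopa–Leindler [20].** Let $v\in(0,1)$. If nonnegative measurable functions satisfy $f((1-v)x+vy)\ge f_0(x)^{1-v}f_1(y)^v$ for all $x,y$, then $\int f\ge(\int f_0)^{1-v}(\int f_1)^v$. In particular, marginals of log-concave functions are log-concave.

**Borell [21]; see also [26].** If $\psi$ is log-concave and integrable on $(0,\infty)$, then $p\mapsto\Gamma(p)^{-1}\int_0^\infty x^{p-1}\psi(x)\,dx$ is log-concave on $(0,\infty)$.

We drop the index $i$ from $\kappa,s,t,h$. Constants $C$ are universal unless stated otherwise.

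### A.1 Proof of Lemma 3.1 (Log-Concave Likelihood)

Partition $\{\theta:\operatorname{rank}G(\theta)=d\}$ into Borel sets $U_I$, according to the first set $I$ of $d$ columns for which $G_I(\theta)$ is invertible. By (A2), these sets carry all the mass of $P_w$.

Fix $w$ and $\omega_{I^c}$. Where $G_I$ is invertible, the stationarity equation defines a $C^1$ map $\omega_I=\Psi(\theta)$. Differentiating the equation gives $D\Psi=-G_I^{-1}H$.

Restrict $\Psi$ to those $\theta\in U_I$ that are the output at $(\Psi(\theta),\omega_{I^c},w)$. This restriction is a bijection onto $\{\omega_I:\hat\theta\in U_I\}$, with inverse $\hat\theta$. At a minimizer $H\succeq0$. By the area formula, $(\hat\theta,\omega_{I^c})$ has density $J/|\det G_I|$ on $\{\hat\theta\in U_I\}$. This proves both density claims, with the measure $|\det G_I|^{-1}d\omega_{I^c}$ on each slice.

The event $\hat\theta(\omega,w)=\theta$ says that the objective at $\theta$ is at most its value at every $\theta'$, strictly so when $\theta'$ is lexicographically smaller. Each condition is a half-space in $(\omega,w)$, so the event is convex. The density $\gamma$ is log-concave, $H(\omega,w)$ is affine, and the determinant is log-concave on positive semidefinite matrices. Hence $J$ is log-concave, and so is its marginal $w\mapsto p_w(\theta)$. ∎

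### A.2 Moving between Slices

Fix $\theta$ and $w>0$ with $p_w(\theta)>0$. Let $\pi$ be the conditional law of $\omega$. Call $u$ *feasible* if $G(\theta)u=w\nabla\ell_i(\theta)$. This condition does not involve $\omega$. Writing $u=((W_ja_j)_{j\neq i},z)$ turns it into (2), and we denote the cost by $Q(\omega,u)$.

Translation by $-xu$ maps $S_w$ onto $S_{(1+x)w}$ and preserves measure. Define

$$\rho_x(\omega,u)=\frac{J(\omega-xu,(1+x)w)}{J(\omega,w)}.$$

Then

$$p_{(1+x)w}\ge p_w\,\mathbb E_\pi\rho_x(\omega,u).\tag{3}$$

Whenever $\rho_x>0$, direct substitution gives

$$\rho_x=e^{xL}\,e^{-x^2\|z\|^2/2}\,\det(I+xB)\prod_{j\ne i}(1-xa_j)^{k-1},\tag{4}$$

where $L=k\sum_{j\ne i}u_j+\xi^\top z$ does not depend on $x$.

In a convex problem, a stationary point with $H\succ0$ is the unique minimizer. Thus $J=\gamma\,\det H\,\mathbf 1\{H\succ0\}$ on the slices. We use this formula to define $J$ and $p_w$ for negative $w$ as well. Log-concavity and (3) persist, although $p_w$ need not be a probability density for $w<0$.

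With this convention, (4) holds whenever $I+xB\succ0$ and all $1-xa_j>0$. Otherwise $\rho_x=0$. If $x^2Q<1$, then

$$\rho_x\rho_{-x}=e^{-x^2\|z\|^2}\det(I-x^2B^2)\prod_j(1-x^2a_j^2)^{k-1}\ge1-x^2Q .\tag{5}$$

Hence $\sqrt{\rho_x\rho_{-x}}\ge1-x^2Q$ always. By (3) and Cauchy–Schwarz, in a convex problem,

$$\sqrt{p_{(1-x)w}\,p_{(1+x)w}}\ge p_w\big(1-x^2\,\mathbb E_\pi Q(\omega,u)\big).\tag{6}$$

Inequality (6) needs one direction $u$ for the whole slice, whereas the score optimizes $u$ separately at each $\omega$. The next lemma shows that this costs only a constant factor. Put

$$c_k=\frac{k(k+1)}{(k-1)(k-2)}\le1+\frac{15}k\le6 .$$

**Lemma A.1 (One Direction Suffices).** *In a convex problem there are a feasible $\bar u$ and a number $\bar\kappa\ge0$, depending only on $(\theta,w)$, such that*

$$\mathbb E_\pi Q(\omega,\bar u)\le c_k\bar\kappa,\qquad\mathbb E_\pi[\bar\kappa/\kappa]\le1,\qquad\|\bar\kappa/\kappa\|_{L^m(\pi)}\le m^2$$

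*for all integers $m\ge2$, with $0/0=1$. The same holds if the term $\|B\|_F^2$ is removed from both $Q$ and $\kappa$.*

*Proof.* Under $\pi$, each $W_j$ is either constant or has density $x^{k-1}\psi(x)$ with $\psi$ log-concave and integrable. Indeed, $J/W_j^{k-1}$ is still log-concave and integrable. By Borell's inequality, $p\mapsto\mathbb E_\pi W_j^p/\Gamma(k+p)$ is log-concave on $p>-k$.

Put $b_j=\|W_j\|_{L^2(\pi)}$. Comparing $p=-2,0,2$, and then $p=0,2,2m$, gives

$$b_j^2\,\mathbb E_\pi W_j^{-2}\le c_k,\qquad\frac{\|W_j\|_{L^{2m}(\pi)}}{b_j}\le\frac{k+m-1/2}{k}\le m .$$

Introduce an index $0$ with $W_0=b_0=1$, and set $X_{jl}=W_jW_l/(b_jb_l)$ for $j,l\neq i$. By Cauchy–Schwarz,

$$\mathbb E_\pi X_{jl}\le1,\qquad\mathbb E_\pi X_{jl}^{-1}\le c_k,\qquad\|X_{jl}\|_{L^m(\pi)}\le m^2.\tag{7}$$

Now $Q(\omega,u)=y(u)^\top M^{-1}y(u)$, where

$$y(u)=\Big(\sqrt{k-1}\,(u_j)_{j\ne i},\ z,\ \operatorname{vec}\big(w\nabla^2\ell_i-\textstyle\sum_{j\ne i}u_j\nabla^2\ell_j\big)\Big),$$

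$$M=\operatorname{diag}(W_j^2)_{j\ne i}\oplus I_d\oplus(H\otimes H).$$

The map $y$ is affine and does not depend on $\omega$. All the Hessians are positive semidefinite. Hence $M=\sum_{j,l}X_{jl}N_{jl}$ for fixed matrices $N_{jl}\succeq0$.

Let $\bar M=\sum N_{jl}$, which is positive definite. Let $\bar u$ minimize $y(u)^\top\bar M^{-1}y(u)$ over feasible $u$, and let $\bar\kappa$ be the minimum. We have

$$\begin{pmatrix}M&\bar M\\ \bar M&\sum N_{jl}/X_{jl}\end{pmatrix}=\sum_{j,l}\begin{pmatrix}X_{jl}&1\\1&1/X_{jl}\end{pmatrix}\otimes N_{jl}\succeq0 .$$

Taking the Schur complement gives $\bar MM^{-1}\bar M\preceq\sum N_{jl}/X_{jl}$. By (7), $\mathbb E_\pi M^{-1}\preceq c_k\bar M^{-1}$. This proves the first claim.

If $\bar\kappa=0$, then $\kappa=0$ and we are done. Otherwise let $\zeta=\bar M^{-1}y(\bar u)$. Optimality gives $\zeta^\top y(u)=\bar\kappa$ for every feasible $u$, and $\zeta^\top\bar M\zeta=\bar\kappa$. By Cauchy–Schwarz, $\bar\kappa^2\le\kappa\,\zeta^\top M\zeta$. Therefore

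$$\frac{\bar\kappa}{\kappa}\le\frac{\zeta^\top M\zeta}{\zeta^\top\bar M\zeta}.$$

The right side is a fixed convex combination of the $X_{jl}$, so (7) gives the other two claims. For the last statement, delete the third block of $y$ and $M$. ∎

### A.3 Averaging over the Target's Weight

**Lemma A.2 (Hiding the Target's Weight).** *Let $(p_w)_{w\ge0}$ be probability densities that are log-concave in $w$ at each point. For $k\ge3$,*

$$\int D^2(P_0,P_w)\,\nu(w)\,dw\le C\,D^2\Big(P_0,\int P_w\,\nu(w)\,dw\Big).$$

*Proof.* For log-concave $f$ on $[0,\infty)$ with $\bar f=\int f\nu<\infty$, put

$$\Lambda(f)=2\int_0^{1/2}f-\tfrac34f(0)-\tfrac14\bar f .$$

We show that, for universal $C_1,C_2>0$,

$$\int\big(\sqrt f-\sqrt{f(0)}\big)^2\nu\le C_1\Lambda(f)+C_2\big(\sqrt{\bar f}-\sqrt{f(0)}\big)^2.\tag{8}$$

The lemma follows by taking $f(w)=p_w(\theta)$ and integrating in $\theta$, since $\Lambda$ integrates to zero.

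Suppose first that $f(0)=0$ or $\bar f/f(0)\notin[1/2,2]$. The left side of (8) and $-\Lambda(f)$ are both at most $\bar f+f(0)$. This is at most $C(\sqrt{\bar f}-\sqrt{f(0)})^2$. So (8) holds for any $C_1$, once $C_2$ is large enough.

Otherwise normalize $f(0)=1$. We use three facts that hold uniformly in $k\ge3$:

- $\int e^{2w}\nu\le27$.
- $\nu([1/2,4])\ge1/6$, by the Cantelli and Markov inequalities.
- $\nu$ increases on $[0,2/3]$, and hence $\nu\le6$ on $[0,1/2]$.

Let $b=k(1-\bar f^{-1/k})$, so that $\int e^{bw}\nu=\bar f$. Then $|b|\le1$ and $b=\bar f-1+O((\bar f-1)^2)$. Put

$$\Delta=f-e^{bw},\qquad E=\int\Delta_+\nu=\int\Delta_-\nu\le2,\qquad\delta=2\int_0^{1/2}\Delta .$$

We claim that $E\le C\delta$. The function $\chi(w)=\log f(w)-bw$ is concave and vanishes at $0$. So there is $w_*\in[0,\infty]$ such that $\chi\ge0$ before $w_*$, while $\chi$ is negative and nonincreasing after $w_*$.

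*Case $w_*\ge1/2$.* Let $\eta=\sup_{[0,1/2]}\chi$. By concavity, the average of $\chi$ on $[0,1/2]$ is at least $\eta/2$. Hence $\delta\ge e^{-1/2}\eta/2$. Concavity also gives $\chi(w)\le\eta(1+2w)$ for all $w$. If $\eta\le1/4$, then

$$E\le\int e^w\big(e^{\eta(1+2w)}-1\big)\nu\le C\eta .$$

If $\eta>1/4$, then $E\le8\eta$.

*Case $w_*<1/2$.* If $w_*=0$, then $\Delta=0$ almost everywhere. Otherwise the sign pattern of $\Delta$ and the monotonicity of $\nu$ give

$$\frac\delta2\ge\frac1{\nu(w_*)}\int_0^{1/2}\Delta\,\nu\ge\frac16\int_{1/2}^\infty\Delta_-\,\nu .$$

The function $e^{-bw}\Delta_-(w)$ is nondecreasing. The last integral is therefore at least $E\,\bar f^{-1}\int_{1/2}^\infty e^{bw}\nu\ge E/C$. This proves the claim.

Finally, $(\sqrt f-1)^2\le2|\Delta|+2(e^{bw/2}-1)^2$. So the left side of (8) is at most $4E+Cb^2\le C_1\delta+Cb^2$. Since $2\int_0^{1/2}e^{bw}dw\ge1+b/4$, we have $\delta\le\Lambda(f)+C(\bar f-1)^2$. This gives (8). ∎

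### A.4 Proof of Theorem 3.2 (Characterization of Vulnerability)

**Upper bound.** Let $\bar s(\theta)=\mathbb E_\pi s$. Lemma A.1 and Jensen's inequality give

$$\bar s=\mathbb E_\pi\frac1{1+1/\kappa}\ge\frac{\bar\kappa}{1+\bar\kappa}\ge\frac17\min(1,6\bar\kappa).$$

Apply (6) with $x=1$ and $u=\bar u$. This gives $\sqrt{p_0p_{2w}}\ge p_w(1-7\bar s)$, so $D^2(P_0,P_{2w})\le7\,\mathbb E_ws$.

By log-concavity, $\sqrt{p_0p_w}\ge p_0^{3/4}p_{2w}^{1/4}$. The arithmetic–geometric mean inequality then gives $\sqrt{p_0p_{2w}}\le\frac23\sqrt{p_0p_w}+\frac13p_{2w}$. Integrating,

$$D^2(P_0,P_w)\le\tfrac32D^2(P_0,P_{2w}).\tag{9}$$

Hence $D^2(P_0,P_w)\le11\,\mathbb E_ws$.

**Lower bound.** Take $\omega\in S_w$ and $\omega'\in S_0$ at which $J$ is positive. Then $u=\omega'-\omega$ is feasible, and $J$ is positive at the midpoint. Let $\beta_l$ be the eigenvalues of $B$. By (4),

$$\frac{J(\frac{\omega+\omega'}2,\frac w2)^2}{J(\omega,w)J(\omega',0)}=e^{\|z\|^2/4}\prod_j\Big(1+\frac{a_j^2}{4(1+a_j)}\Big)^{k-1}\prod_l\Big(1+\frac{\beta_l^2}{4(1-\beta_l)}\Big).$$

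The denominators are positive, and $|a_j|,|\beta_l|\le\sqrt Q$. The ratio is therefore at least

$$1+\frac{Q}{4(1+\sqrt Q)}\ge1+\frac{\kappa}{4(1+\sqrt\kappa)}\ge1+\frac s5 .$$

Here $s$ depends on $\omega$ but not on $\omega'$. Apply Prékopa–Leindler, in the coordinates $\omega_{I^c}$, to $J(\cdot,0)$, $(1+s/5)J(\cdot,w)$ and $J(\cdot,w/2)$. It gives

$$p_{w/2}\ge\sqrt{p_0p_w(1+\bar s/5)}\ge\sqrt{p_0p_w}\,(1+\bar s/11).$$

Integrating in $\theta$ yields $\int\sqrt{p_0p_w}\,\bar s\le11D^2(P_0,P_w)$. Also $p_w\le2\sqrt{p_0p_w}+(\sqrt{p_0}-\sqrt{p_w})^2$ and $\bar s\le1$. Therefore

$$\mathbb E_ws=\int p_w\bar s\le24\,D^2(P_0,P_w).$$

**Random target weight.** Average both bounds over $\nu$. Convexity of $D^2$ gives the upper bound on $\mathcal V_i$, and Lemma A.2 gives the lower bound. ∎

### A.5 Proof of Corollary 3.3 (Leverage Form and Total Leakage)

Let $q=(k-1)\|a\|^2+\|z\|^2$. By the minimum-norm formula and Sherman–Morrison, its minimum under (2) is

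$$g_i^\top\Big(\frac1{k-1}\sum_{j\ne i}g_jg_j^\top+AA^\top\Big)^{-1}g_i=t .$$

Put $B_j=H^{-1/2}H_jH^{-1/2}$. These matrices are positive semidefinite and their sum is at most $I$. If their ranks are at most $r$, then

$$\|B-B_i\|_F^2=\sum_{j,l\ne i}a_ja_l\operatorname{tr}(B_jB_l)\le\sum_{j\ne i}a_j^2\operatorname{tr}B_j\le\frac{rq}{k-1}.\tag{10}$$

For $r\le k-1$, this gives $Q\le3q+2h^2$ and $q+h^2\le3Q$. Minimizing proves the first claim.

When $A=0$, we have $\sum_i\tau_i=d$ and $\sum_ih_i^2\le\sum_i\operatorname{tr}B_i\le d$. Moreover,

$$\tau_i\le\frac{t_i}{1+t_i}\le s_i\le\frac{3t_i}{1+t_i}+3h_i^2\le3(k-1)\tau_i+3h_i^2 .$$

Thus $d\le\sum_is_i\le3kd$ almost surely, and Theorem 3.2 applies. ∎

### A.6 Proof of Theorem 3.4 (Single-Run Guarantee)

Fix $w>0$ and put $x=1/(6m\sqrt{\kappa_0})\ge1$. Consider the two events

$$\bar\kappa>em^2\kappa\qquad\text{and}\qquad p_{(1+x)w}(\hat\theta)>e^mp_w(\hat\theta).$$

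Each has probability at most $e^{-m}$ by Markov's inequality. For the first we use Lemma A.1, and for the second $\int p_{(1+x)w}=1$.

Suppose neither occurs and $\kappa\le\kappa_0$. Then $6x^2\bar\kappa\le e/6<1/2$. Inequality (6) gives

$$p_{(1-x)w}\ge\frac{p_w^2}{4\,p_{(1+x)w}}\ge e^{-2m}p_w .$$

Since $0=\frac1x(1-x)w+(1-\frac1x)w$, log-concavity gives $p_0\ge e^{-2m/x}p_w$ at $\hat\theta$. Hence

$$\mathbb E_w\big[T\,\mathbf 1\{\kappa\le\kappa_0\}\big]\le e^{2m/x}\alpha+2e^{-m}.$$

Average over $w$ and note that $2m/x=12m^2\sqrt{\kappa_0}$. ∎

### A.7 Proofs of Theorem 3.5 (Sharp Form) and Corollary 3.6

Constants in this proof may depend on $v$. Take $w=v$ and $x=(1-v)/v$, so that $(1+x)w=1$. Put $\Xi=\rho_{-1}^{1-v}\rho_x^v$. The terms in $L$ cancel in (4), leaving $\Xi=\Xi_1\Xi_2$ with

$$\Xi_1=\exp\Big(-\frac x2\|z\|^2-(k-1)\sum_j\varphi(-a_j)\Big),\qquad\Xi_2=\exp\Big(-\sum_l\varphi(\beta_l)\Big).$$

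Here $\varphi(\beta)=-(1-v)\log(1-\beta)-v\log(1+x\beta)$, extended by $+\infty$. With $K=\max(1,x)$, Taylor's formula gives

$$\frac{x\beta^2}{2(1+K|\beta|)^2}\le\varphi(\beta)\le\frac{x\beta^2}{2(1-K|\beta|)_+^2}.$$

We first show that

$$|\Xi_1-e^{-xq/2}|\le C/\sqrt k .\tag{11}$$

Let $\eta=K\sqrt{q/(k-1)}$, so that $K|a_j|\le\eta$. If $\eta\le1/2$, the two exponents differ by at most $Cq^{3/2}/\sqrt k$, and both are at most $-xq/5$. This gives (11). If $\eta>1/2$, both terms are at most $e^{-k/C}$.

Next, $1-C\min(1,\|B\|_F^2)\le\Xi_2\le1$. By (10), $\|B\|_F^2\le2h^2+2rq/(k-1)$. Since $qe^{-xq/2}$ is bounded and $q\ge t$, we obtain

$$e^{-xq/2}-C\Big(\frac1{\sqrt k}+\frac rk+\min(1,h^2)\Big)\le\Xi\le e^{-xt/2}+\frac C{\sqrt k}.\tag{12}$$

For the upper bound, take $\omega_0\in S_0$ and $\omega_1\in S_1$ at which $J$ is positive. Put $\omega=(1-v)\omega_0+v\omega_1$ and $u=\omega_0-\omega$. Then $\omega_1=\omega-xu$, so

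$$J(\omega_0,0)^{1-v}J(\omega_1,1)^v=J(\omega,v)\,\Xi .$$

The right side of (12) depends only on $\omega$. Prékopa–Leindler therefore gives

$$p_0^{1-v}p_1^v\le p_v\big(\mathbb E_\pi e^{-xt/2}+C/\sqrt k\big).$$

Where $p_v=0$, the left side vanishes by log-concavity.

For the lower bound, take $\bar u$ from Lemma A.1 without the Hessian term. By (3) and Hölder's inequality,

$$p_0^{1-v}p_1^v\ge p_v\,\mathbb E_\pi\Xi(\omega,\bar u).$$

Lemma A.1 and Jensen's inequality give $\mathbb E_\pi\log(q/t)\le\log c_k\le15/k$. Since $e^{-y}-e^{-y'}\le\log(y'/y)$ for $0<y\le y'$, it follows that

$$\mathbb E_\pi e^{-xq/2}\ge\mathbb E_\pi e^{-xt/2}-15/k .$$

Combine this with (12) and integrate in $\theta$. This proves the theorem.

Under the hypotheses of the corollary, $\int p_0^{1-v}p_1^v\to e^{-v(1-v)\mu^2/2}$ for each $v\in(0,1)$. The limit is the Hellinger transform of the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$. Pointwise convergence of Hellinger transforms implies convergence of binary experiments, and hence of their optimal power at each level in $(0,1)$ [25]. ∎

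## Appendix B. Omitted Proofs from Section 4

### B.1 Proof of Theorem 4.1 (Lower Bound for Global Minimizers)

The lower bound in Appendix A.4 uses only Lemma 3.1, identity (4) at points where $J>0$, and Lemma A.2. None of these requires convex losses.

The inequality $\kappa_i\ge t_i$ also holds in general. Thus

$$s_i\ge\frac{(k-1)\tau_i}{1+(k-2)\tau_i}\ge\tfrac13\min(1,k\tau_i).$$

Finally, $g^\top M^{-1}g=\max_y(2g^\top y-y^\top My)$ for $M\succ0$. Restricting $y$ to a subset of the coordinates shows that $\tau_i\ge\tau_i^{\rm last}$. ∎

### B.2 Proof of Proposition 4.2 (Switching between Minima)

Suppose $Q<1$ and $\mathcal S$ does not occur. In both shifted runs the other records have positive weights, the Hessian is positive definite, and the output is $\hat\theta$. Hence (4) holds for $x=\pm1$, and so does (5) with $x=1$.

In all cases, therefore, $\sqrt{\rho_1\rho_{-1}}\ge1-\min(1,Q)-\mathbf 1_{\mathcal S}$. By (3) and Cauchy–Schwarz,

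$$D^2(P_0,P_{2w})\le\mathbb E_w\big[\min(1,Q)+\mathbf 1_{\mathcal S}\big].$$

Inequality (9) uses only the log-concavity from Lemma 3.1, and completes the proof. ∎
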